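# Sharp Tail Conditions for Semidefinite Programming with a Covariance Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many moments the optimal value of a semidefinite program needs when a positive definite covariance matrix is replaced by its sample covariance. We assume that the dual solution is unique and that the quadratic form it defines on the centered observation is not constant. The program then determines a basis and rational exponents $r_j\in[2,4]$. A tail condition of order $r_j$ on the $j$-th coordinate of the observation, for every $j$, is necessary and sufficient for each of the following: the central limit theorem, the moderate deviations of the upper tail, and the existence of any regular estimator of the optimal value. The same condition gives the law of the iterated logarithm, where the exponents are again sharp. Every rational number in $(2,4)$ occurs as an exponent, and $8/3$ occurs in Minimum Trace Factor Analysis with three variables. Under strict complementarity, the Cramér range $o(N^{1/6})$ needs only an exponential moment of that one quadratic form, together with finite variances.

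**Keywords:** Heavy tails, law of the iterated logarithm, minimum trace factor analysis, moderate deviations, regular estimator, semidefinite programming.

## 1 Introduction

Let $\mathbb S^p$ be the space of symmetric $p\times p$ matrices. Fix $c\in\mathbb R^n$ and $A_1,\dots,A_n\in\mathbb S^p$, and put $\mathcal A(x)=\sum_i x_iA_i$. We write $\vartheta(\Sigma)$ for the optimal value of the semidefinite program

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{subject to }\Sigma+\mathcal A(x)\succcurlyeq0. \tag{1.1}$$

Let $Y$ be a random vector with covariance matrix $\Sigma_0$, and let

$$S=\frac1{N-1}\sum_{i=1}^N(Y_i-\bar Y)(Y_i-\bar Y)^T$$

be the sample covariance of $N$ independent copies of $Y$. The value $\vartheta^*=\vartheta(\Sigma_0)$ is estimated by $\hat\vartheta_N=\vartheta(S)$.

Shapiro [15] derived the central limit theorem for $\hat\vartheta_N$ from the one for $S$, which requires $E|Y|^4<\infty$. Gao and Yiu [10] proved moderate deviations, Cramér-type moderate deviations and a law of the iterated logarithm when $E\exp\{\epsilon|Y|^2\}<\infty$. Their last two results also assume nondegeneracy and strict complementarity.

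General results on sample average approximation with heavy tails assume a square integrable Hölder modulus [13], which here means four moments, or weak convergence of the whole objective process [11]. Fonseca [9] treats the decision loss of minimum-variance portfolios under regularly varying tails. Anderson and Amemiya [1] showed that two moments suffice for estimates of factor loadings in a model with independent errors.

We ask how far the moment assumptions of [10] and [15] can be lowered. Suppose that $\Sigma_0\succ0$ and that the dual of (1.1) at $\Sigma_0$ has a unique solution $\Lambda_0$. Suppose also that $Z=(Y-EY)^T\Lambda_0(Y-EY)$ is not constant, and put $\nu^2=\operatorname{Var}Z$.

The growth of nearly optimal dual matrices defines coordinates $\xi_1,\dots,\xi_p$ of $Y-EY$ and rational numbers $r_j\in[2,4]$. Our condition (T) is

$$E\xi_j^4<\infty\ \text{ if } r_j=4,\qquad \lim_{s\to\infty}s^{r_j}P(|\xi_j|>s)=0\ \text{ if }2<r_j<4. \tag{T}$$

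Coordinates with $r_j=2$ need only their finite variance.

We prove that (T) holds if and only if $\sqrt N(\hat\vartheta_N-\vartheta^*)$ has a centered normal limit. It also holds if and only if $\nu<\infty$ and

$$\lim_{N\to\infty}\frac1{b_N^2}\log P\Big(\frac{\sqrt N}{b_N}(\hat\vartheta_N-\vartheta^*)\ge\nu x\Big)=-\frac{x^2}2,\qquad x>0, \tag{1.2}$$

for all positive sequences with

$$b_N\to\infty,\qquad b_N^2/N\to0. \tag{1.3}$$

Thus the central limit theorem by itself implies (1.2) at every scale. When (T) fails, no estimator of $\vartheta^*$ is regular, so replacing $S$ by a robust estimate does not remove the obstruction.

Condition (T) also implies

$$\limsup_{N\to\infty}\ \pm\sqrt{\frac N{2\log\log N}}\,(\hat\vartheta_N-\vartheta^*)=\nu\quad a.s., \tag{1.4}$$

and a tail of exact order $s^{-r_j}$, with $2<r_j<4$, destroys (1.4). Finally, under strict complementarity and $Ee^{aZ}<\infty$ for some $a>0$, we prove that

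$$\frac{P\big(\pm\sqrt N(\hat\vartheta_N-\vartheta^*)\ge\nu x\big)}{1-\Phi(x)}\to1\quad\text{uniformly for }0\le x=o(N^{1/6}), \tag{1.5}$$

where $\Phi$ is the standard normal distribution function. We do not treat optimal solutions or nonunique dual solutions.

Several ideas in the proofs come from earlier work. The use of positivity and truncation to bound $S$ from below is found in Oliveira [12]. Comparison with trimmed and tilted laws appears in lower bounds for mean estimation [6, 7]. The link between regular estimators and differentiability is due to van der Vaart [19]. The growth exponents are in the spirit of Sturm's error bounds [18].

Section 2 contains the limit theorems and Section 3 the application to factor analysis. The facts about the dual problem are proved in Appendix A.

We write $A\bullet B=\operatorname{tr}(AB)$, $a\wedge b=\min\{a,b\}$ and $E[X;B]=E(X1_B)$. For a probability measure $\mu$ on $\mathbb R^p$, $\mu(X)$ is the integral of $X$ and $\Sigma_\mu$ is the covariance matrix. Functions of $Y$ are identified with functions on $\mathbb R^p$, and $P$ also denotes the law of $Y$. Constants $C$ may depend on the program and on $P$, and may change from line to line.

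## 2 Asymptotic behaviors

Since $S$ is invariant under translations, we take $EY=0$. The dual feasible set is

$$\mathcal D=\{\Lambda\succcurlyeq0:\ \Lambda\bullet A_i=c_i,\ i=1,\dots,n\}.$$

Weak duality gives $\vartheta(\Sigma)\ge-\Lambda\bullet\Sigma$ for all $\Lambda\in\mathcal D$. If $\Sigma\succ0$, then $x=0$ is a Slater point, and when $\mathcal D\neq\emptyset$,

$$\vartheta(\Sigma)=\max_{\Lambda\in\mathcal D}\,(-\Lambda\bullet\Sigma). \tag{2.1}$$

The following assumption is in force throughout.

**(A1).** $E|Y|^2<\infty$, $\Sigma_0\succ0$, the maximum in (2.1) at $\Sigma_0$ is attained at a unique point $\Lambda_0$, and $Z=Y^T\Lambda_0Y$ is not almost surely constant.

Thus $EZ=-\vartheta^*$ and $0<\nu\le\infty$. Put

$$g(\Lambda)=(\Lambda-\Lambda_0)\bullet\Sigma_0,\qquad \mathcal D_t=\{\Lambda\in\mathcal D:g(\Lambda)\le t\},\qquad \omega_t(w)=\max_{\Lambda\in\mathcal D_t}w^T\Lambda w.$$

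Appendix A shows that, as $t\downarrow0$, either $\omega_t(w)\asymp t^{\gamma(w)}$ for a rational $\gamma(w)\in[0,1]$, or $\omega_t(w)=0$. In the second case we set $\gamma(w)=1$. It also shows that there is an *adapted basis* $w_1,\dots,w_p$, meaning one with

$$\gamma\Big(\sum_j a_jw_j\Big)=\min\{\gamma(w_j):a_j\ne0\}\qquad(a\neq 0).$$

The quantities in (T) are defined by

$$Y=\sum_j\xi_jw_j,\qquad \gamma_j=\gamma(w_j),\qquad r_j=\frac4{1+\gamma_j}.$$

A simultaneous congruence of $\Sigma$ and the $A_i$ leaves $\vartheta$ unchanged. In this section we may therefore take $w_j=e_j$ and $Y=\xi$. Then $\Lambda_0$ is positive definite on the block $\{j:\gamma_j=0\}$ and zero elsewhere. In particular, $\nu<\infty$ if and only if $E\xi_j^4<\infty$ whenever $r_j=4$.

We write $Z_i=Y_i^T\Lambda_0Y_i$ and $\bar Z=N^{-1}\sum_{i\le N}Z_i$. Centering decreases a second moment matrix, so weak duality gives, for every $\Lambda\in\mathcal D$,

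$$\hat\vartheta_N\ge-\frac1{N-1}\sum_{i=1}^NY_i^T\Lambda Y_i,\qquad \vartheta(\Sigma_\mu)\ge-\mu(Y^T\Lambda Y). \tag{2.2}$$

### 2.1 Moderate deviations

**Lemma 2.1** (Feige [8, Theorem 1]). *If $W_1,\dots,W_N$ are independent nonnegative random variables with common finite mean $m$, then $P(\sum_iW_i\le(N+1)m)\ge1/13$.*

**Lemma 2.2.** *Let $\mu$ have finite second moments and let $\mu(B)\le1/2$. Put*

$$\xi'=\xi1_{B^c},\qquad m=\mu(\xi'),\qquad \Delta=\mu(\xi'\xi'^T)-2mm^T-\Sigma_0 .$$

*Suppose that $\Sigma_0+\Delta\succ0$ and that $|(\Lambda-\Lambda_0)\bullet\Delta|\le\theta\le t$ for all $\Lambda\in\mathcal D_t$. Then for every $\Sigma\succcurlyeq\Sigma_\mu$,*

$$\vartheta(\Sigma)\le-\mu(Z1_{B^c})+2m^T\Lambda_0m+\theta .$$

*Proof.* Discarding $B$ and recentering on $B^c$ gives

$$\Sigma_\mu\succcurlyeq\mu(\xi'\xi'^T)-mm^T/\mu(B^c)\succcurlyeq\Sigma_0+\Delta .$$

Hence $\vartheta(\Sigma)\le\vartheta(\Sigma_0+\Delta)$.

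If $\Lambda\in\mathcal D$ and $g(\Lambda)>t$, then $\Lambda_0+(t/g(\Lambda))(\Lambda-\Lambda_0)\in\mathcal D_t$, so $|(\Lambda-\Lambda_0)\bullet\Delta|\le g(\Lambda)$. Therefore $(\Lambda-\Lambda_0)\bullet(\Sigma_0+\Delta)\ge-\theta$ on all of $\mathcal D$. Now apply (2.1). □

The next lemma bounds $\hat\vartheta_N$ from above.

**Lemma 2.3.** *Assume (T). For small $t>0$ there is a family $\mathcal X_t$ of at most $p^2+p+1$ functions $X$, with $|X|\le1/t$ and $\max_{X\in\mathcal X_t}EX^2\to0$ as $t\to0$, for which the following hold.*

*(1). For every $\epsilon>0$ there is $\delta>0$ such that, for all small $t$, the conditions $\max_{X\in\mathcal X_t}|\mu(X)-EX|\le\delta t$ and $\Sigma\succcurlyeq\Sigma_\mu$ imply*

$$\vartheta(\Sigma)\le-\mu(Z\wedge t^{-1})+\epsilon t.$$

*(2). For all $\epsilon,K>0$, all sufficiently small $t$ and all $N_0\ge2$,*

$$P\Big(\hat\vartheta_N>-\frac1N\sum_{i=1}^N(Z_i\wedge t^{-1})+\epsilon t\ \text{ for some }N\in[N_0,2N_0]\Big)\le Ce^{-KN_0t^2}, \tag{2.3}$$

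*where $C$ depends only on $p$.*

*Proof.* Put $s_j=t^{-(1+\gamma_j)/2}$, so that $s_j^{-r_j}=t^2$. Let $B=\{|\xi_j|>s_j\text{ for some }j\}$ and $\xi'=\xi1_{B^c}$.

Under (T) and (A1), $P(|\xi_j|>s)=o(s^{-r_j})$ for every $j$. Integrating the tails, and using the finite variance when $r_j=2$, we get

$$P(B)=o(t^2),\qquad E[\xi_j^2;B]\le s_j^2P(B)+E[\xi_j^2;|\xi_j|>s_j]=o(t^{1-\gamma_j}), \tag{2.4}$$

and

$$t^{2\gamma_j}E\xi_j'^4=o(1)\ \text{ if }\gamma_j>0,\qquad E\xi_j'^4=O(1)\ \text{ if }\gamma_j=0. \tag{2.5}$$

Let $\rho(t)=\max_{\mathcal D_t}\|\Lambda-\Lambda_0\|$, which tends to $0$. Set $\rho_{jk}=t^{(\gamma_j+\gamma_k)/2}$, except that $\rho_{jk}=\max\{t,\rho(t)\}$ when $\gamma_j=\gamma_k=0$. For small $t$ we have $t\le\rho_{jk}\le1$. By Proposition A.1, $|(\Lambda-\Lambda_0)_{jk}|\le C\rho_{jk}$ on $\mathcal D_t$.

Let $\mathcal X_t$ consist of the functions

$$\rho_{jk}\xi_j'\xi_k',\qquad t^{1/2}\xi_j',\qquad t^{-1}1_B .$$

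They are bounded by $1/t$. By (2.4), (2.5) and the Cauchy–Schwarz inequality, their second moments tend to $0$, and their means are within $o(t)$ of $\rho_{jk}(\Sigma_0)_{jk}$, $0$ and $0$, respectively.

(1). Take $\delta\le1/8$ and use the notation of Lemma 2.2. For small $t$,

$$\mu(B)\le2\delta t^2,\qquad |m_j|\le2\delta t^{1/2},\qquad \rho_{jk}|\Delta_{jk}|\le3\delta t .$$

In particular $|\Delta_{jk}|\le3\delta$. For small $\delta$, Lemma 2.2 therefore applies with $\theta=C\delta t$. Since $Z\wedge t^{-1}\le Z1_{B^c}+t^{-1}1_B$, the claim follows.

(2). Fix $\lambda=(K+2)/\delta$. For $X\in\mathcal X_t$ and small $t$,

$$\log Ee^{\pm\lambda t(X-EX)}\le\lambda^2e^{2\lambda}t^2EX^2\le t^2 .$$

Doob's maximal inequality gives

$$P\Big(\max_{N\le2N_0}\Big|\sum_{i\le N}(X(Y_i)-EX)\Big|>\delta N_0t\Big)\le2e^{-KN_0t^2}.$$

Apply (1) to the empirical measure, whose covariance matrix is $(1-1/N)S\preccurlyeq S$. □

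For the converse, we show that when (T) fails, deleting probability mass $u^2$ raises the optimal value by order $u$.

**Lemma 2.4.** *Let $2<r_j<4$ and $\kappa>0$. There is $\eta\in(0,1)$ with the following property. Suppose that $s$ is large and $P(|\xi_j|>s)\ge u^2:=\kappa s^{-r_j}$. Then there are $\phi:\mathbb R^p\to[0,1]$ and $\Lambda\in\mathcal D_{\eta u}$ such that*

$$E\phi=u^2,\qquad E[(1-\phi)Y^T\Lambda Y]\le EZ-\eta u. \tag{2.6}$$

*Proof.* Take $\phi=u^21_{\{|\xi_j|>s\}}/P(|\xi_j|>s)$ and $M=E(\phi YY^T)$. Then

$$M_{jj}\ge s^2u^2=\kappa^{2/r_j}u^{1-\gamma_j}.$$

Proposition A.1(2) gives $\Lambda\in\mathcal D_{\eta u}$ with $\Lambda\bullet M\ge C^{-1}\kappa^{2/r_j}\eta^{\gamma_j}u$. Since $\gamma_j<1$, this is at least $2\eta u$ for a small fixed $\eta$. On the other hand, $E(Y^T\Lambda Y)=EZ+g(\Lambda)\le EZ+\eta u$. □

**Lemma 2.5.** *Suppose that (T) fails. There are constants $\sigma,C>0$, a set $\mathcal T\subset(0,1)$ accumulating at $0$, and matrices $\Lambda_t\in\mathcal D_t$ such that*

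$$P\Big(\sum_{i=1}^NY_i^T\Lambda_tY_i\le N(EZ-\sigma t)\Big)\ge\frac1{26}e^{-Nt^2/2}\qquad(t\in\mathcal T,\ Nt^2\ge C). \tag{2.7}$$

*If $\nu<\infty$, then $\sigma>\nu$. If $\nu=\infty$, any $\sigma>0$ may be prescribed. One can take $\mathcal T=(0,t_0)$ if $\nu=\infty$, or if $\liminf_{s\to\infty}s^{r_j}P(|\xi_j|>s)>0$ for some $j$ with $2<r_j<4$.*

*Proof.* Let $h$ range over bounded functions with $Eh=0$ and $Eh^2=1$. Then

$$\sup_hE(-hZ)=\nu. \tag{2.8}$$

Indeed, if $-h$ is the standardization of $Z\wedge K$, then $E(-hZ)^{}\ge(\operatorname{Var}(Z\wedge K))^{1/2}$, which tends to $\nu$. The reverse bound is the Cauchy–Schwarz inequality.

If $\nu=\infty$, take $\phi=0$, $\eta=\delta=0$, $\beta=1/2$ and $\Lambda_t=\Lambda_0$, and choose $h$ with $\beta E(-hZ)>\sigma$.

If $\nu<\infty$, then Lemma 2.4 applies for some $j$ and $\kappa$ and for arbitrarily large $s$. Under the stated lower limit condition it applies for all large $s$. Fix $\delta\in(0,1/2)$ so small that $\eta\delta+\beta\nu>\nu$, where $\beta=1-2\delta^2$. Choose $h$ and $\sigma$ with

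$$\eta\delta+\beta E(-hZ)>\sigma>\nu .$$

Put $t=u/\delta$, and take $\phi$ and $\Lambda_t$ from Lemma 2.4.

In both cases $E\phi=\delta^2t^2$ and $\delta^2+\beta^2/2<1/2$. Let $Q$ have the $P$-density

$$q=\frac{(1-\phi)(1+\beta th)}{m_t},\qquad m_t=E[(1-\phi)(1+\beta th)]=1-\delta^2t^2+O(t^3).$$

We have $\Lambda_t\to\Lambda_0$ and $E(\phi|Y|^2)\to0$. Together with (2.6), this gives

$$E_Q(Y^T\Lambda_tY)\le EZ-\big(\eta\delta+\beta E(-hZ)-o(1)\big)t .$$

By Lemma 2.1, the event $A$ in (2.7) satisfies $Q^N(A)\ge1/13$ when $t$ is small and $Nt^2\ge1$.

Next, $\log q\le\log(1+\beta th)-\log m_t$. Under $Q$ the right side has mean $(\delta^2+\beta^2/2)t^2+O(t^3)$ and variance $O(t^2)$. By Chebyshev's inequality, $\sum_i\log q(Y_i)\le Nt^2/2$ with $Q^N$-probability at least $25/26$, provided $t$ is small and $Nt^2\ge C$. Hence

$$P^N(A)\ge E_{Q^N}\Big[1_A\prod_iq(Y_i)^{-1}\Big]\ge\frac1{26}e^{-Nt^2/2}. \qquad\square$$

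Call a sequence of laws $Q_N$ *admissible* if their $P$-densities satisfy $q_N\le2$ and $E(q_N-1)^2=O(1/N)$. An estimator $T_N=T_N(Y_1,\dots,Y_N)$ is *regular* if, for every admissible sequence, $\sqrt N(T_N-\vartheta(\Sigma_{Q_N}))$ converges in law under $Q_N^N$ to one and the same probability distribution. The estimator may depend on $P$, and the limit need not be normal.

**Theorem 2.1.** *Under (A1), the following are equivalent.*

*(a). Condition (T) holds.*

*(b). $\sqrt N(\hat\vartheta_N-\vartheta^*)$ converges in law to a centered normal distribution.*

*(c). $\nu<\infty$, and (1.2) holds for every sequence satisfying (1.3).*

*(d). $\nu<\infty$, and (1.2) holds for some nondecreasing sequence satisfying (1.3).*

*(e). A regular estimator exists.*

*When these hold, the limit in (b) is $\mathcal N(0,\nu^2)$ and $\hat\vartheta_N$ is regular. If also $Ee^{aZ}<\infty$ for some $a>0$, then (1.2) holds with $\vartheta^*-\hat\vartheta_N$ in place of $\hat\vartheta_N-\vartheta^*$.*

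*Proof.* (a)⇒(b). Use (2.3) with $N_0=N$ and $t=N^{-1/2}$. Since $K$ is arbitrary and $NP(Z>\sqrt N)\to0$, this and (2.2) give

$$\sqrt N(\hat\vartheta_N+\bar Z)\to0\quad\text{in probability}. \tag{2.9}$$

The central limit theorem for $\bar Z$ gives (b), with variance $\nu^2$.

(a)⇒(c). Put $t=b_N/\sqrt N$ and $Z^t=Z\wedge t^{-1}$. Then $EZ^t=EZ+o(t)$, and dominated convergence gives

$$t^{-2}\log Ee^{\lambda t(Z^t-EZ^t)}\to\lambda^2\nu^2/2,\qquad\lambda\in\mathbb R .$$

By the Gärtner–Ellis theorem [5, Theorem 2.3.6], $t^{-1}(N^{-1}\sum_iZ_i^t-EZ)$ satisfies the large deviation principle with speed $b_N^2$ and rate function $x^2/(2\nu^2)$. With (2.3), this gives the upper bound in (1.2) and the lower bound for the opposite tail.

The same large deviation principle holds, by the same computation, for $t^{-1}(\bar Z-EZ)$ conditioned on $\max_iZ_i\le1/t$. That event has probability $(1-o(t^2))^N=e^{-o(b_N^2)}$. Hence (2.2) with $\Lambda=\Lambda_0$ gives the lower bound in (1.2).

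If $Ee^{aZ}<\infty$, the upper bound for the opposite tail follows from (2.2) and the moderate deviations of $\bar Z$ [5, Theorem 3.7.1]. The implication (c)⇒(d) is immediate.

(a)⇒(e). Let $Q_N$ be admissible and $t=N^{-1/2}$. For $X\in\mathcal X_t$,

$$|Q_N(X)-EX|\le\|q_N-1\|_2\|X\|_2=o(t).$$

Also $Q_N((Z-t^{-1})_+)\le2E(Z-t^{-1})_+=o(t)$. Lemma 2.3(1) and (2.2) therefore give $\vartheta(\Sigma_{Q_N})=-Q_N(Z)+o(t)$.

The densities of $Q_N^N$ are bounded in $L^2(P^N)$, so (2.9) also holds under $Q_N^N$. Since $q_N\le2$ and $q_N\to1$ in probability, Lindeberg's theorem gives the limit $\mathcal N(0,\nu^2)$. So $\hat\vartheta_N$ is regular.

Suppose from now on that (T) fails. We show that (b), (d) and (e) fail. By (2.2) and Lemma 2.5, after slightly decreasing $\sigma$ and shrinking $\mathcal T$,

$$P(\hat\vartheta_N-\vartheta^*\ge\sigma t)\ge\frac1{26}e^{-Nt^2/2}\qquad(t\in\mathcal T,\ Nt^2\ge C). \tag{2.10}$$

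Here $\sigma>\nu$ if $\nu<\infty$, and $\sigma$ is arbitrary otherwise.

*Failure of (b).* Suppose that the limit is $\mathcal N(0,\tau^2)$. Take $N=\lceil x^2/t^2\rceil$ in (2.10) and let $t\to0$ in $\mathcal T$. This gives

$$P(\mathcal N(0,\tau^2)\ge\sigma x)\ge e^{-x^2/2}/26$$

for all large $x$, so $\tau\ge\sigma$. Hence $\nu<\infty$ and $\tau>\nu$. But (2.2) gives $\sqrt N(\hat\vartheta_N-\vartheta^*)\ge\sqrt N(EZ-\bar Z)-o_P(1)$. Comparing lower tails yields $\tau\le\nu$, a contradiction.

*Failure of (d).* Let $\nu<\infty$. For $t\in\mathcal T$, let $N$ be the first index with $b_N/\sqrt N\le t$. Since $b_N$ is nondecreasing, $b_N/\sqrt N\sim t$ as $t\to0$. By (2.10), the upper limit of the expression in (1.2) at $x=\sigma/\nu>1$ is at least $-1/2$. This exceeds $-x^2/2$.

*Failure of (e).* We claim that for every $K>0$ there are $d\in(0,1/4]$ and an admissible sequence such that, for infinitely many $N$,

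$$d_{\rm TV}(Q_N^N,P^N)\le d,\qquad \sqrt N(\vartheta(\Sigma_{Q_N})-\vartheta^*)\ge Kd. \tag{2.11}$$

If $\nu=\infty$, take $d=1/4$ and $q_N=1+dh/\sqrt N$ for large $N$, with $E(-hZ)\ge K$ as allowed by (2.8). The total variation distance is at most $\frac12(e^{d^2}-1)^{1/2}\le d$. The second inequality follows from (2.2).

If $\nu<\infty$, use Lemma 2.4 along a sequence $u\to0$. Take $q_N=(1-\phi)/(1-u^2)$ for $N=\lfloor d/u^2\rfloor$, and $q_N=1$ for the other $N$. This sequence is admissible, and the total variation distance is at most $Nu^2\le d$. By (2.2) and (2.6),

$$\sqrt N(\vartheta(\Sigma_{Q_N})-\vartheta^*)\ge\eta\sqrt d/2$$

for small $u$. This is at least $Kd$ when $d$ is small, which proves the claim.

Let $F$ be the limit distribution function of a regular estimator. Comparing $Q_N$ with the constant sequence $P$, (2.11) gives $F(x+Kd)\le F(x)+d$ for all but countably many $x$. By right continuity this holds for all $x$. Iterating $\lfloor1/(2d)\rfloor$ times gives

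$$F(x+K/4)\le F(x)+1/2 .$$

Letting $K\to\infty$ and then $x\to-\infty$ gives a contradiction. □

### 2.2 Cramér-type moderate deviations

In this subsection we assume that every $\gamma_j$ is $0$ or $1$, and that $Ee^{aZ}<\infty$ for some $a>0$. The first assumption follows from strict complementarity, by Proposition A.2.

Write $\xi=(U,V)$, where $U$ collects the coordinates with $\gamma_j=0$. Then $Z\asymp|U|^2$, while $V$ is only square integrable. Put $R_N=\hat\vartheta_N+\bar Z$, and let $P_\lambda$ have the $P$-density $e^{\lambda Z}/Ee^{\lambda Z}$.

**Lemma 2.6.** *Let $\lambda=\lambda_N=o(N^{-1/3})$. There is $C_1$ such that, for large $N$ and all $\tau\in[N^{-2/3},N^{-1/2}]$,*

$$P_\lambda^N(R_N>C_1\tau)\le C_1\exp\{-N\tau/(C_1\log N)\}. \tag{2.12}$$

*Proof.* Put $L=4a^{-1}\log N$, $B=\{Z>L\}\cup\{|V|^2>L/\tau\}$ and $\xi'=\xi1_{B^c}$. Define

$$W=Z1_{\{Z>L\}},\qquad W'=L1_{\{Z\le L,\ |V|^2>L/\tau\}} .$$

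Both $Z1_B$ and $L1_B$ are at most $W+W'$. Also $E(W+W')=o(\tau)$; here and below the estimates are uniform in $\tau$. Hence

$$P(B)=o(\tau),\qquad E[|U|^2;B]=o(\tau),\qquad E[|V|^2;B]=o(1). \tag{2.13}$$

Set $\rho_{jk}=\tau$ if $\gamma_j=\gamma_k=1$, and $\rho_{jk}=\sqrt\tau$ otherwise. By Propositions A.1 and A.2, $|(\Lambda-\Lambda_0)_{jk}|\le C\rho_{jk}$ on $\mathcal D_\tau$. Consider the functions

$$\rho_{jk}\xi_j'\xi_k',\qquad\sqrt\tau\,\xi_j',\qquad W'.$$

They are bounded by $CL$ and have second moments at most $CL\tau$. By (2.13), their means are within $o(\tau)$ of $\rho_{jk}(\Sigma_0)_{jk}$, $0$ and $0$.

These functions vanish outside $\{Z\le L\}$. On that set the density of $P_\lambda$ is $1+O(|\lambda|(1+Z))=1+o(1)$. Passing to $P_\lambda$ therefore preserves the bound on the second moments. It changes the means by $O(|\lambda|\sqrt\tau+|\lambda|L\tau)=o(\tau)$, because $E[(1+Z)(1+|U|)|\xi|]<\infty$.

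Fix a small $\epsilon>0$. By Bernstein's inequality, outside an event of $P_\lambda^N$-probability $Ce^{-N\tau/(CL)}$, all their empirical means are within $\epsilon\tau$ of the three targets above. Moreover $P_\lambda(e^{aW/4})\le1+1/N$ for large $N$. So the empirical mean of $W$ is at most $\tau$ outside an event of probability $e^{1-aN\tau/4}$.

On the remaining event, the empirical measure $\mu$ satisfies

$$\mu(B)\le\tfrac12,\qquad |m_j|\le\epsilon\sqrt\tau,\qquad\rho_{jk}|\Delta_{jk}|\le3\epsilon\tau,\qquad\mu(Z1_B)\le2\tau .$$

Lemma 2.2 with $t=\theta=\tau$ now gives $R_N\le C_1\tau$. □

**Theorem 2.2.** *Assume (A1), that every $r_j$ is $2$ or $4$, and that $Ee^{aZ}<\infty$ for some $a>0$. Then (1.5) holds. The condition on the $r_j$ is satisfied under strict complementarity.*

*Proof.* Fix a sequence $0\le x=x_N=o(N^{1/6})$. Put

$$G=\sqrt N(EZ-\bar Z)/\nu,\qquad D=\sqrt NR_N/\nu ,$$

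so that $\sqrt N(\hat\vartheta_N-\vartheta^*)/\nu=G+D$. We use Lemma 2.6 for $\lambda=0$ and $\lambda=\pm x/(\nu\sqrt N)$, with a common constant $C_1$. Let $\tau_k=2^kN^{-2/3}$ and $y_k=C_1\sqrt N\tau_k/\nu$.

Since $(1+x)y_0\to0$, Cramér's theorem [14, Chapter VIII, Theorem 1] shows that $P(\pm G\ge x+y_0)$ and $P(\pm G\ge x-y_0)$ are all asymptotic to $1-\Phi(x)$. By (2.2), $D\ge-y_0$ for large $N$ unless $\bar Z>2EZ$. The latter event has probability at most $e^{-N/C}$. It therefore remains to prove that

$$P(G\le-x,\ D>y_0)+P(G+D\ge x,\ D>y_0)=o(1-\Phi(x)). \tag{2.14}$$

For $\lambda=\mp x/(\nu\sqrt N)$ we have $dP^N/dP_\lambda^N=\exp\{\mp xG+x^2/2+o(1)\}$. Thus, for $y\ge0$ and $\tau_k\le N^{-1/2}$, Lemma 2.6 gives

$$P(\pm G\ge x-y,\ D>y_k)\le C\exp\Big\{-\frac{x^2}2+xy-\frac{N\tau_k}{C_1\log N}\Big\}. \tag{2.15}$$

Recall that $1-\Phi(x)\ge e^{-x^2/2}/(C(1+x))$. The first term of (2.14) is then handled by (2.15) with $y=0$ and $k=0$.

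For the second term, let $k_*$ be the largest $k$ with $\tau_k\le N^{-1/2}$. On $\{G+D\ge x,\ y_k<D\le y_{k+1}\}$ we have $G\ge x-y_{k+1}$, and $xy_{k+1}=o(N\tau_k/\log N)$. Summing (2.15) over $k<k_*$ gives at most

$$C\exp\{-x^2/2-N^{1/3}/(C\log N)\}=o(1-\Phi(x)).$$

Finally, (2.12) with $\lambda=0$ gives $P(D>y_{k_*})\le Ce^{-\sqrt N/(C\log N)}=o(1-\Phi(x))$. □

### 2.3 A law of the iterated logarithm

**Theorem 2.3.** *Assume (A1), and let*

$$\ell^*=\limsup_{N\to\infty}\sqrt{N/(2\log\log N)}\,(\hat\vartheta_N-\vartheta^*).$$

*(1). If (T) holds, then (1.4) holds for both signs.*

*(2). If $\nu=\infty$, then $\ell^*=\infty$ almost surely.*

*(3). If $\nu<\infty$ and $\liminf_{s\to\infty}s^{r_j}P(|\xi_j|>s)>0$ for some $j$ with $2<r_j<4$, then $\ell^*>\nu$ almost surely.*

*Proof.* (1). Apply (2.3) with $N_0=2^k$, $t_k=(2^{-k}\log k)^{1/2}$ and $K=2$. By the Borel–Cantelli lemma and (2.2), almost surely, for large $k$ and $2^k\le N\le2^{k+1}$,

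$$-\frac{\bar Z}{N-1}\le\hat\vartheta_N+\bar Z\le\epsilon t_k+\frac1N\sum_{i\le N}(Z_i-t_k^{-1})_+ .$$

We treat the last sum as in de Acosta [3]. Put $l_i=\log\log\max\{i,16\}$ and $a_i=\sqrt{i/l_i}$. For $i\le2^{k+1}$ we have $(Z_i-t_k^{-1})_+\le Z_i1_{\{Z_i>a_i/C\}}$. Moreover,

$$\sum_i\frac{E[Z;Z>a_i/C]}{\sqrt{il_i}}=E\Big(Z\sum_{i:\,a_i<CZ}\frac1{\sqrt{il_i}}\Big)\le C'EZ^2<\infty .$$

By Kronecker's lemma, the last sum is $o(\sqrt{Nl_N})$ almost surely. Since $\epsilon$ is arbitrary, $\hat\vartheta_N+\bar Z=o(\sqrt{l_N/N})$ almost surely. The Hartman–Wintner theorem gives (1.4).

(2) and (3). In both cases (2.7) holds for all small $t$. Fix an integer $\ell\ge2$, and put

$$N_k=\ell^k,\qquad n_k=N_k-N_{k-1},\qquad t_k=(2\log k/n_k)^{1/2}.$$

For large $k$ define

$$H_k=\Big\{\sum_{N_{k-1}<i\le N_k}Y_i^T\Lambda_{t_k}Y_i\le n_k(EZ-\sigma t_k)\Big\},$$

$$H_k'=\Big\{\sum_{i\le N_{k-1}}Y_i^T\Lambda_{t_k}Y_i\le(N_{k-1}+1)(EZ+t_k)\Big\}.$$

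The $H_k$ are independent and $P(H_k)\ge1/(26k)$, so infinitely many occur almost surely. Each $H_k'$ is independent of $(H_j)_{j\ge k}$, and $P(H_k')\ge1/13$ by Lemma 2.1. Decomposing according to the last index at which $H_k$ occurs gives

$$P\Big(\bigcup_{k=k_1}^{k_2}(H_k\cap H_k')\Big)\ge\frac1{13}P\Big(\bigcup_{k=k_1}^{k_2}H_k\Big).$$

So $H_k\cap H_k'$ occurs infinitely often with probability at least $1/13$. On $H_k\cap H_k'$, (2.2) gives

$$\hat\vartheta_{N_k}-\vartheta^*\ge t_k\big(\sigma(1-1/\ell)-1/\ell-o(1)\big).$$

We also have $t_k\sim(1-1/\ell)^{-1/2}(2\log\log N_k/N_k)^{1/2}$. By the Hewitt–Savage law, $\ell^*$ is almost surely constant. Letting $\ell\to\infty$ gives $\ell^*\ge\sigma$, which proves both assertions. □

Each program thus has a critical moment order. Let $r^*$ be the largest $r_j$ below $4$, and set $r^*=2$ if there is none.

**Corollary 2.1.** *Under (A1), the conditions $EZ^2<\infty$ and $E|Y|^{r^*}<\infty$ imply (a)–(e) of Theorem 2.1 and (1.4). If $r^*>2$, there is a vector $Y$ with the same covariance $\Sigma_0$ for which $Z$ has a finite exponential moment, $E|Y|^r<\infty$ for all $r<r^*$, and all of these conclusions fail.*

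*Proof.* The stated moments imply (T). For the second assertion, order the basis so that $\gamma_1\le\dots\le\gamma_p$, and let $j$ be the first index with $\gamma_j>0$.

Take $\xi=\mathsf L\zeta$, where $\mathsf L$ is the lower triangular Cholesky factor of the covariance matrix of $\xi$ and $\zeta$ has independent standardized coordinates. Let $\zeta_j$ have a tail of exact order $s^{-r^*}$, and let the other coordinates be normal. Then $Z$ is a quadratic form in normal variables, and $P(|\xi_j|>s)\asymp s^{-r^*}$. Theorems 2.1 and 2.3(3) apply. □

**Remark 2.1.** Every rational $r^*\in(2,4)$ is at least attained as one of the exponents $r_j$; see Example A.1. If the dual optimal set has singularity degree $d\ge1$, Sturm's block estimates ([18]; see also [17, Fact 2.3]) give $\gamma_j\ge2^{1-d}$ whenever $\gamma_j>0$. Hence $r^*\le4/(1+2^{1-d})$. For $d=1,2,3$ this bound is $2$, $8/3$ and $16/5$.

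## 3 Factor analysis

Minimum Trace Factor Analysis (MTFA) is the problem

$$\min_{x\in\mathbb R^p}\mathbf 1^Tx\quad\text{subject to }\Sigma_0+\operatorname{diag}(x)\succcurlyeq0. \tag{3.1}$$

Here $\mathcal D$ is the set of correlation matrices, which contains the identity. By Proposition A.2, under (A1) we have $r^*=2$ if and only if strict complementarity holds.

In a factor model $Y=\mathsf Lf+e$ with $\Lambda_0\mathsf L=0$, we have $Z=e^T\Lambda_0e$. Under strict complementarity the common factors therefore need only finite variances, whatever their dependence on the errors.

Three variables already display the three kinds of exponent. The value $\alpha=2$ below is the boundary of the balance condition in [16]. The failure of strict complementarity there is an instance of [4, Proposition 9].

**Theorem 3.1.** *Let $Y=(Y^{(1)},Y^{(2)},Y^{(3)})^T$ be centered, with covariance $\Sigma_0=bb^T+\Psi$. Here $b=(1,1,\alpha)^T$, $\alpha>0$, and $\Psi\succ0$ is diagonal. The dual solution of (3.1) is unique. Assume that $Z$ is not constant, and put*

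$$\zeta=Y^{(1)}+Y^{(2)}-\max\{1,2/\alpha\}Y^{(3)},\qquad\zeta'=Y^{(1)}-Y^{(2)}.$$

*Then (a)–(e) of Theorem 2.1 hold if and only if $E\zeta^4<\infty$ and*

*(1). $E\zeta'^4<\infty$, when $\alpha<2$;*

*(2). $s^{8/3}P(|\zeta'|>s)\to0$, when $\alpha=2$;*

*(3). no further condition, when $\alpha>2$.*

*Proof.* Write $\Lambda$ as the Gram matrix of unit vectors $v_1,v_2,v_3$. Then

$$\Lambda\bullet\Sigma_0=|v_1+v_2+\alpha v_3|^2+\operatorname{tr}\Psi .$$

(1). The equation $v_1+v_2+\alpha v_3=0$ determines $\Lambda_0$, which has rank $2$ and kernel spanned by $b$. The slack matrix $bb^T$ is strictly complementary to it. Also $Z\asymp\zeta^2+\zeta'^2$. Proposition A.2 gives the claim.

For $\alpha\ge2$ the minimum forces $v_1=v_2=-v_3$. Hence $\Lambda_0=zz^T$ with $z=(1,1,-1)^T$, and $Z=\zeta^2$.

(3). The slack matrix $bb^T+(\alpha-2)\operatorname{diag}(1,1,-\alpha)$ annihilates $z$, and its leading $2\times2$ block is positive definite. It is therefore positive semidefinite of rank $2$, and strict complementarity holds.

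(2). Now $g(\Lambda)=|v_1+v_2+2v_3|^2$. On $\mathcal D_t$ we have $|v_1+v_2|\ge2-\sqrt t$, with equality attainable for small $t$. Hence

$$\omega_t((0,0,1)^T)=1,\qquad\omega_t((1,-1,0)^T)=4\sqrt t-t,\qquad\omega_t(b)=t .$$

The exponents $0,1/2,1$ are distinct, so these three vectors form an adapted basis. The coordinates of $Y$ are $-\zeta$, $\zeta'/2$ and $(Y^{(1)}+Y^{(2)})/2$. The corresponding $r_j$ are $4$, $8/3$ and $2$. □

## A Growth of the nearly optimal dual sets

### A.1 The exponents

Since $\Sigma_0\succ0$, the sets $\mathcal D_t$ are compact. By uniqueness they shrink to $\{\Lambda_0\}$ as $t\downarrow0$.

The function $t\mapsto\omega_t(w)$ is nonnegative, nondecreasing, concave and semialgebraic. In particular,

$$t\,\omega_1(w)\le\omega_t(w)\le\omega_1(w),\qquad0<t\le1. \tag{A.1}$$

A semialgebraic function that is nonzero for small $t>0$ is asymptotic to a constant multiple of a rational power of $t$ [2]. This defines $\gamma(w)\in[0,1]$. We have $\gamma(w)=0$ exactly when $\Lambda_0w\ne0$.

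Each $\omega_t^{1/2}$ is a seminorm, so the sets $\{w:\gamma(w)\ge\gamma\}$ are nested subspaces. A basis compatible with this flag is adapted. A basis with pairwise distinct exponents is adapted too, by the triangle inequality. We use the coordinates $w_j=e_j$.

**Proposition A.1.** *The following hold for all small $t>0$.*

*(1). $|\Lambda_{jk}|\le Ct^{(\gamma_j+\gamma_k)/2}$ for all $\Lambda\in\mathcal D_t$.*

*(2). If $\gamma_j<1$, then $\max_{\Lambda\in\mathcal D_t}\Lambda\bullet M\ge C^{-1}t^{\gamma_j}M_{jj}$ for every $M\succcurlyeq0$.*

*Proof.* (1) follows from $\Lambda_{jk}^2\le\Lambda_{jj}\Lambda_{kk}$.

(2). Put $T_t=\operatorname{diag}(t^{-\gamma_k/2})$ and $\|y\|_t=\omega_t(T_ty)^{1/2}$. By (1), these seminorms are at most $C|y|$. They are semialgebraic in $t$, so they converge pointwise as $t\downarrow0$, and hence uniformly on bounded sets, to a seminorm $\|\cdot\|_0$. Let $\mathcal K$ be its kernel.

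For $0<\lambda<1$, monotonicity of $\omega$ gives

$$\|T_\lambda^{-1}y\|_{\lambda t}=\omega_{\lambda t}(T_ty)^{1/2}\le\|y\|_t .$$

So $\mathcal K$ is invariant under $T_\lambda^{-1}$. It is therefore the sum of its intersections with the eigenspaces $E_\gamma=\operatorname{span}\{e_k:\gamma_k=\gamma\}$.

If $0\ne y\in E_\gamma$ and $\gamma<1$, then $\gamma(y)=\gamma$, and so $\|y\|_0>0$. Thus $\mathcal K\subset E_1$. For $y\in\mathcal K$ we then have $\omega_t(y)=o(t)$, and (A.1) forces $\|y\|_t=0$ for all $t\le1$.

All the seminorms therefore descend to $\mathbb R^p/\mathcal K$, where $\|\cdot\|_0$ is a norm. The functional $y\mapsto y_j$ vanishes on $\mathcal K$. Consequently, for small $t$,

$$\|y\|_t\ge\tfrac12\|y\|_0\ge|y_j|/C .$$

Equivalently, $\omega_t(v)\ge C^{-2}t^{\gamma_j}v_j^2$ for all $v$. If $M_{jj}>0$, apply this to $v=Me_j/\sqrt{M_{jj}}$, which satisfies $vv^T\preccurlyeq M$ and $v_j^2=M_{jj}$. □

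### A.2 Strict complementarity

Strict complementarity means that some optimal $x^*$ has a slack matrix $\Upsilon=\Sigma_0+\mathcal A(x^*)$ with $\operatorname{rank}\Upsilon+\operatorname{rank}\Lambda_0=p$.

**Proposition A.2.** *(1). Strict complementarity implies that every $\gamma_j$ is $0$ or $1$. The converse holds if $\mathcal D$ contains a positive definite matrix.*

*(2). If every $\gamma_j$ is $0$ or $1$, then $\|\Lambda-\Lambda_0\|\le C\sqrt t$ on $\mathcal D_t$ for small $t$.*

*Proof.* (1). We have $g(\Lambda)=\Upsilon\bullet\Lambda$ on $\mathcal D$. Under strict complementarity, each $w\in\ker\Lambda_0$ lies in the range of $\Upsilon$. Hence $ww^T\preccurlyeq C\Upsilon$ and $\omega_t(w)\le Ct$.

Conversely, let $\Pi$ be the orthogonal projection onto $\ker\Lambda_0$. Then $\Lambda\bullet\Pi\le Cg(\Lambda)$ when $g(\Lambda)$ is small. Scaling towards $\Lambda_0$ extends this to all of $\mathcal D$. By (2.1), $\vartheta(\Sigma_0-\epsilon\Pi)=\vartheta^*$ for small $\epsilon>0$.

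Strict dual feasibility makes this value attained, at some $x^*$. This point is optimal for $\Sigma_0$, and its slack matrix satisfies $\Upsilon\succcurlyeq\epsilon\Pi$.

(2). By Proposition A.1(1), the entries outside the block $\{j:\gamma_j=0\}$ are $O(\sqrt t)$.

Suppose that a symmetric $H$ is supported on that block and $H\bullet A_i=0$ for all $i$. Then $\Lambda_0\pm\epsilon H\in\mathcal D$ for small $\epsilon$, and one of these two matrices has $g\le0$. Uniqueness gives $H=0$.

The map $H\mapsto(H\bullet A_i)_i$ is thus injective on the block. Since $(\Lambda-\Lambda_0)\bullet A_i=0$ for all $i$, the entries of $\Lambda-\Lambda_0$ inside the block are bounded by a constant times those outside it. □

**Example A.1.** Let $m\ge1$ and $p=m+1$. Let $\mathcal D$ consist of the positive semidefinite Hankel matrices $(y_{j+k})_{0\le j,k\le m}$ with $y_0=1$.

The polynomial $1+z^{2m}-(m+1)^{-1}\sum_{j=0}^mz^{2j}$ is nonnegative, so it is a sum of squares. Hence $1+z^{2m}$ has a positive definite Gram matrix in the monomial basis. Take this matrix as $\Sigma_0$. Then $\Lambda\bullet\Sigma_0=1+y_{2m}$ on $\mathcal D$.

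The $2\times2$ minors give $y_{2j}^2\le y_{2j-2}y_{2j+2}$, and hence $y_{2j}\le y_{2m}^{j/m}$. Equality holds for $y_i=t^{i/(2m)}$. So $\Lambda_0=e_0e_0^T$ is the unique dual solution, and $\omega_t(e_j)=t^{j/m}$. The exponents are

$$r_j=\frac{4m}{m+j},\qquad j=0,\dots,m .$$

Every rational number in $(2,4)$ has this form.

## References

[1] T.W. Anderson and Y. Amemiya. The asymptotic normal distribution of estimators in factor analysis under general conditions. *Ann. Statist.*, 16:759–771, 1988.

[2] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[3] A. de Acosta. A new proof of the Hartman–Wintner law of the iterated logarithm. *Ann. Probab.*, 11:270–276, 1983.

[4] M.K. de Carli Silva and L. Tunçel. Strict complementarity in MaxCut SDP. arXiv:1806.01173, 2018.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, second edition. Springer, 1998.

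[6] T. Dang, J.C.H. Lee, M. Song and P. Valiant. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *Advances in Neural Information Processing Systems*, 2023.

[7] L. Devroye, M. Lerasle, G. Lugosi and R.I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44:2695–2725, 2016.

[8] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.*, 35:964–984, 2006.

[9] X. Fonseca. Decision-aware evaluation of covariance estimators under heavy tails, with application to minimum-variance portfolios. arXiv:2606.27462, 2026.

[10] M. Gao and K.F.C. Yiu. Asymptotic behaviors of semidefinite programming with a covariance perturbation. *Optimization Letters*, 2019.

[11] H.D. Nguyen, J. Westerhout and X. Guo. On rates of convergence for sample average approximations without smoothness. arXiv:2604.25153, 2026.

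[12] R.I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.

[13] R.I. Oliveira and P. Thompson. Sample average approximation with heavier tails I. arXiv:1705.00822.

[14] V.V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[15] A. Shapiro. Statistical inference of semidefinite programming. *Math. Program.*, 174:77–97, 2019.

[16] J. Saunderson, V. Chandrasekaran, P.A. Parrilo and A.S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.*, 33:1395–1416, 2012.

[17] S. Sremac, H.J. Woerdeman and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[18] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[19] A.W. van der Vaart. On differentiable functionals. *Ann. Statist.*, 19:178–204, 1991.
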